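\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\newcommand{\dd}{\mathrm d}

\title{A Short Convergence Proof for Nonnegative Matrix Factorization\\ with the Kullback-Leibler Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonnegative matrix factorization (NMF) with the Kullback-Leibler (KL) divergence is a common low-rank model for count data. Hien and Gillis showed that block mirror descent (BMD) converges to a stationary point of this problem when the entries of the factors are constrained to be at least $\varepsilon>0$. Their proof rests on the nonsmooth Kurdyka-{\L}ojasiewicz inequality and on an abstract convergence theorem. In this paper, we give a short proof that needs neither. We first show, from the theorems of Sard and B\'ezout, that a one-dimensional integral attached to the objective is finite. Second, we observe that the total distance travelled by BMD is at most a constant times this integral. Finally, we treat the theorem of Hien and Gillis for general objectives. Its last assertion lacks a hypothesis: we give a counterexample, and a brief proof of the corrected statement.

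\medskip
\noindent\textbf{Keywords:} nonnegative matrix factorization $\cdot$ Kullback-Leibler divergence $\cdot$ block mirror descent $\cdot$ global convergence
\end{abstract}

\section{Introduction}

Let $V\in\R_+^{m\times n}$ be a data matrix and let $r$ be a positive integer. Nonnegative matrix factorization (NMF) approximates $V$ by a product $WH$ with $W\in\R_+^{m\times r}$ and $H\in\R_+^{r\times n}$. With the Kullback-Leibler (KL) divergence, the error is
\[
D(V|WH)=\sum_{i,j}d\big(V_{ij}\,|\,(WH)_{ij}\big),\qquad d(v|y)=v\log\frac vy-v+y\ \ge0,
\]
where $d(0|y)=y$. We collect the $N=(m+n)r$ entries of $W$ and $H$ in a vector $x$. For a given $\varepsilon\ge0$, the KL NMF problem is
\begin{equation}\label{eq:nmf}
\min_{x\in\X}\ f(x):=D(V|WH),\qquad \X=[\varepsilon,\infty)^N .
\end{equation}
A point $x^*\in\X$ is \emph{stationary} if $\langle\nabla f(x^*),x-x^*\rangle\ge0$ for all $x\in\X$.

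\subsection{Motivation}

The main theorem of Hien and Gillis \cite[Theorem 2]{HG} concerns block mirror descent (BMD) for \eqref{eq:nmf}. It states that the objective never increases and that, for $\varepsilon>0$, the whole sequence of iterates converges to a stationary point.

The hard part is to exclude a sequence that drifts forever along a continuum of stationary points. The known way to do so has two layers. One is the Kurdyka-{\L}ojasiewicz (K{\L}) inequality for nonsmooth functions \cite{BDL}, which comes from subanalytic geometry. The other is an abstract theorem \cite{ABS,BST} that turns this local inequality into convergence.

Both layers can be replaced by a direct comparison. We rewrite the objective as a smooth function $F$ without constraints, and let $\sigma(t)$ be the smallest norm of $\nabla F$ on the level set $\{F=t\}$. An iteration that lowers the objective by $\delta^2$ moves by $O(\delta)$. It also crosses an interval of levels of length $\delta^2$, on which $\sigma=O(\delta)$. The total movement is therefore $O\big(\int\dd t/\sigma(t)\big)$, and this integral is finite because $\nabla F$ is a rational function.

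\subsection{Contribution and outline}

The paper makes two contributions. Our two theorems are numbered as in \cite{HG}.
\begin{enumerate}
\item We prove \cite[Theorem 2]{HG} in full (Theorem~\ref{thm:nmf}). Section~\ref{sec:prop} establishes three properties of the objective, and Section~\ref{sec:bmd} applies them to BMD. Beyond calculus, we use only Sard's theorem and B\'ezout's inequality. No result of \cite{HG} and no inequality of {\L}ojasiewicz type is assumed. Section~\ref{sec:existing} describes the earlier proofs and what we borrow from them.

\item We also treat \cite[Theorem 1]{HG}, on BMD for general objectives (Theorem~\ref{thm:gen}). Its parts (i) and (ii) are obtained on the way, without the convexity assumed in \cite{HG}. Its part (iii) is false as printed (Appendix~\ref{app:counter}), because the K{\L} property used in its proof is missing from its statement. With that property assumed at a single limit point, it follows from the monotonicity of one scalar sequence (Appendix~\ref{app:iii}). Theorem~\ref{thm:nmf} does not depend on the appendix.
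\end{enumerate}

\section{Some properties of KL NMF}\label{sec:prop}

\subsection{Bounded sublevel sets}

\begin{proposition}\label{prop:bounded}
If $\varepsilon>0$, then $\{x\in\X: f(x)\le T\}$ is bounded for every $T$.
\end{proposition}

\begin{proof}
Since $d\ge0$ and $d(v|y)\to\infty$ as $y\to\infty$, the entries of $WH$ are bounded on this set. Moreover, $(WH)_{ij}\ge\varepsilon\max\{W_{il},H_{lj}\}$ for all $i,j,l$.
\end{proof}

\subsection{Relative smoothness}

For a differentiable convex function $\kappa$, write $\B_\kappa(z,h)=\kappa(z)-\kappa(h)-\langle\nabla\kappa(h),z-h\rangle$. For KL NMF one takes $\kappa(h)=-\sum_l\log h_l$, which gives
\[
\B_\kappa(z,h)=\sum_l\omega(z_l/h_l),\qquad \omega(t)=t-1-\log t .
\]
The next proposition is due to Bauschke, Bolte and Teboulle \cite[Lemma 7 and Section 5.2]{BBT}. It is stated for a column of $H$, and applies to a row of $W$ by transposition.

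\begin{proposition}\label{prop:smooth}
Let $v\in\R^m_+$, let $W$ and $h$ have positive entries, and let $g=\nabla_hD(v|Wh)$. If $L>0$ and $L\ge\|v\|_1$, then
\[
D(v|Wz)\le D(v|Wh)+\langle g,z-h\rangle+L\B_\kappa(z,h)\qquad\text{for all } z>0 .
\]
Among positive vectors $z\ge\varepsilon$, the right-hand side has the unique minimizer
\begin{equation}\label{eq:update}
z_l=\max\Big\{\varepsilon,\ \frac{L}{g_l+L/h_l}\Big\}>0 .
\end{equation}
\end{proposition}

\begin{proof}
Each ratio $(Wz)_i/(Wh)_i$ is a convex combination of the ratios $z_l/h_l$, and $\omega$ is convex and nonnegative. Hence
\[
D(v|Wz)-D(v|Wh)-\langle g,z-h\rangle=\sum_iv_i\,\omega\Big(\frac{(Wz)_i}{(Wh)_i}\Big)\le\|v\|_1\sum_l\omega(z_l/h_l).
\]
Up to a constant, the function to be minimized is $\sum_l\big((g_l+L/h_l)z_l-L\log z_l\big)$. Since $g_l=\sum_iW_{il}\big(1-v_i/(Wh)_i\big)$ and $(Wh)_i\ge W_{il}h_l$, we have $g_l+L/h_l\ge\sum_iW_{il}>0$. This gives \eqref{eq:update}.
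\end{proof}

\subsection{Slopes on the level sets}

For $\varepsilon>0$, we remove the constraints by squaring and add one slack variable:
\begin{equation}\label{eq:F}
F(y_0,y_1,\dots,y_N)=y_0^2+f(\varepsilon+y_1^2,\dots,\varepsilon+y_N^2).
\end{equation}
This function is $C^\infty$ on $\R^{N+1}$, and its sublevel sets are bounded by Proposition~\ref{prop:bounded}. Differentiation removes the logarithms, so $\nabla F$ is rational. Its denominator $\prod_{i,j}(WH)_{ij}$ is a polynomial in $y$ with no real zero.

To study such a function, we use two classical theorems.
\begin{itemize}
\item \emph{Sard's theorem} \cite{Milnor}. For a $C^\infty$ map from a manifold to $\R^\nu$, almost every point of $\R^\nu$ is a regular value, that is, the differential is onto at each of its preimages.
\item \emph{B\'ezout's inequality} \cite[Section 11.5]{BCR}. For $\nu$ real polynomial equations in $\nu$ unknowns, the number of solutions with invertible Jacobian is at most the product of the degrees.
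\end{itemize}
We also use the substitution rule on a smooth curve $\Gamma$, not necessarily connected. If $\phi$ is smooth and $w\ge0$ is continuous on $\Gamma$, then
\begin{equation}\label{eq:subst}
\int_\Gamma w\,|\dd\phi|=\int_\R\ \sum_{p\in\Gamma:\ \phi(p)=t,\ \dd\phi(p)\ne0}w(p)\ \dd t .
\end{equation}
To see this, substitute $t=\phi(p)$ on each of the countably many open arcs that make up $\{\dd\phi\neq0\}$.

\begin{proposition}\label{prop:slope}
Let $F:\R^\nu\to\R$ have bounded sublevel sets. Suppose that $\nabla F=P/q$, where $P$ is a polynomial map and $q$ is a polynomial with no real zero. Let
\[
\sigma(t)=\min\{\|\nabla F(y)\| : F(y)=t\},\qquad\min\emptyset=+\infty .
\]
Then $\int_0^T\dd t/\sigma(t)<\infty$ for every $T\ge0$.
\end{proposition}

\begin{proof}
By compactness, $\sigma$ is lower semicontinuous, hence measurable. Choose $R$ such that $\|y\|<R$ whenever $F(y)\le T$. On the open set $\{(y,\lambda)\in\R^\nu\times\R:\|y\|<R,\ \nabla F(y)\ne0\}$, define
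\[
G(y,\lambda)=\nabla\big(\log\|\nabla F\|\big)(y)-\lambda\nabla F(y)\in\R^\nu .
\]
By Sard's theorem, $G$ has a regular value $u$ with $\|u\|\le1$. Then $\Gamma=G^{-1}(u)$ is a smooth curve.

\emph{The curve has finite length in $y$.} A point of $\Gamma$ where $y_j=t$ and $\dd y_j\neq0$ is a solution, with invertible Jacobian, of the system $G=u$, $y_j=t$. Multiplying $G-u$ by the nonvanishing factor $q\|P\|^2$ makes this system polynomial and keeps the Jacobian invertible at these solutions. By B\'ezout's inequality, their number is at most a constant $B$ independent of $j$ and $t$. Thus \eqref{eq:subst} gives $\int_\Gamma|\dd y_j|\le2RB$.

\emph{The curve meets almost every nonempty level set where the slope is nearly smallest.} By Sard's theorem, almost every $t\in[0,T]$ is a regular value both of $F$ and of the function $(y,\lambda)\mapsto F(y)$ on $\Gamma$. For such a $t$ with $\sigma(t)<\infty$, let $y^t$ minimize
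\[
\log\|\nabla F(y)\|-\langle u,y\rangle
\]
on the compact set $\{F=t\}$. The Lagrange multiplier rule says that $(y^t,\lambda)\in\Gamma$ for some $\lambda$. Since $|\langle u,y\rangle|\le R$ on this set, we also have $\|\nabla F(y^t)\|\le e^{2R}\sigma(t)$.

Now \eqref{eq:subst}, with $\phi=F$ and $w=1/\|\nabla F\|$, yields
\[
e^{-2R}\int_0^T\frac{\dd t}{\sigma(t)}\le\int_\Gamma\frac{|\dd F|}{\|\nabla F\|}\le\sum_j\int_\Gamma|\dd y_j|\le2\nu RB. \qedhere
\]
\end{proof}

\section{Existing proofs}\label{sec:existing}

We recall the two lines of work closest to ours.

\subsection{The Kurdyka-{\L}ojasiewicz approach}

In \cite{HG}, Hien and Gillis derive a decrease estimate from block convexity and a three-point inequality, bound a subgradient, and invoke the convergence theorem of Bolte, Sabach and Teboulle \cite{BST}. The proof of that theorem studies the set of limit points, makes the K{\L} inequality uniform near this set, and sums a recursion between consecutive steps. The K{\L} inequality itself is not verified in \cite{HG}. For \eqref{eq:nmf} with $\varepsilon>0$, it follows from the theorem of Bolte, Daniilidis and Lewis on subanalytic functions \cite{BDL}.

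The later proofs of whole-sequence convergence that we know in this setting also start from an inequality of this type. This is the case for block Bregman methods \cite{HPGAP}, for the concise analysis of majorization-minimization in \cite{LWLZ}, and for other factorization algorithms \cite{Leplat,TTI}. We keep the two elementary estimates of this approach, known as sufficient decrease and relative error \cite{ABS}; they are \eqref{eq:step} and \eqref{eq:res} below.

\subsection{The talweg approach}

A talweg is a curve through the points of nearly smallest slope on the level sets. Kurdyka \cite{Kurdyka} used such curves in o-minimal geometry. D'Acunto and Kurdyka \cite{DK} bounded the length of the gradient trajectories of a polynomial by that of a talweg, which they estimated by a genericity argument, B\'ezout's theorem and the Cauchy-Crofton formula. Bolte, Daniilidis, Ley and Mazet \cite{BDLM} showed that, under suitable assumptions, the integrability of $1/\sigma$ characterizes a form of the K{\L} inequality.

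Proposition~\ref{prop:slope} adapts the idea of \cite{DK}. We obtain genericity by adding a linear function, as is usual in Morse theory, but we add it to $\log\|\nabla F\|$, so that $F$ itself is not perturbed. Squaring nonnegative variables is also classical, and the scaled gradient that it produces is central to recent work of Chen and So \cite{CS}.

What we add is the slack variable $y_0$ in \eqref{eq:F}. It turns a gradient bound at one iterate into a bound on $\sigma$ at every level that the iteration has skipped. The comparison made in \cite{DK} for continuous trajectories then applies directly to a discrete method with constraints.

\section{Convergence of block mirror descent}\label{sec:bmd}

We first derive the basic estimates for a general objective, and then turn to KL NMF.

\subsection{BMD method}

In this subsection, $x=(x_1,\dots,x_s)$ ranges over a product $\X=\prod_i\X_i$ of closed convex sets. Each kernel $\kappa_i$ is convex and differentiable, hence $C^1$, on the interior $Q_i$ of its domain. The objective $f$ is $C^1$ on $\X\cap Q$, where $Q=\prod_iQ_i$. The following is Assumption~1 of \cite{HG} without block convexity.

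\begin{assumption}\label{ass}
There are constants $0<\underline L\le\overline L$ and, for each $i$ and $x\in\X\cap Q$, a number $L_i(x)\in[\underline L,\overline L]$ such that, for all $z\in\X_i\cap Q_i$,
\begin{equation}\label{eq:major}
f(x_1,\dots,x_{i-1},z,x_{i+1},\dots,x_s)\le f(x)+\langle\nabla_if(x),z-x_i\rangle+L_i(x)\B_{\kappa_i}(z,x_i).
\end{equation}
\end{assumption}

BMD starts from $x^0\in\X\cap Q$ and updates the blocks in cyclic order. Write
\[
x^{k,i}=(x_1^{k+1},\dots,x_i^{k+1},x_{i+1}^k,\dots,x_s^k),
\]
and let $S_i^k(z)$ be the right-hand side of \eqref{eq:major} at $x=x^{k,i-1}$. Then $x_i^{k+1}$ is a minimizer of $S_i^k$ on $\X_i\cap Q_i$. We denote by $K_i$ the closed convex hull of $\{x_i^k\}_{k\ge0}$, and put $K=\prod_iK_i$.

\begin{theorem}\label{thm:gen}
Under Assumption~\ref{ass}, any sequence $\{x^k\}$ generated by BMD has the following properties.
\begin{enumerate}
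\item[(i)] The values $f(x^k)$ are non-increasing.
\item[(ii)] If $\X\subset Q$, $\{x^k\}$ is bounded and each $\kappa_i$ is strongly convex on $K_i$, then all limit points are stationary.
\item[(iii)] If, in addition, each $\nabla\kappa_i$ is Lipschitz on $K_i$, $\nabla f$ is Lipschitz on $K$, and the K{\L} property \eqref{eq:KL} holds at some limit point, then $\{x^k\}$ converges to that point.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i) and (ii)]
Part (i) follows from
\[
f(x^{k,i})\le S_i^k(x_i^{k+1})\le S_i^k(x_i^k)=f(x^{k,i-1}).
\]
Under the hypotheses of (ii), $S_i^k$ is strongly convex on $K_i$, with a modulus $\mu>0$ independent of $i$ and $k$. As $x_i^{k+1}$ minimizes it there, the middle inequality holds with a margin of $\frac\mu2\|x_i^{k+1}-x_i^k\|^2$. Summing over $i$ and setting $a=\sqrt{2/\mu}$, we get
\begin{equation}\label{eq:step}
\|x^{k+1}-x^k\|\le a\,\delta_k,\qquad\text{where }\ \delta_k:=\sqrt{f(x^k)-f(x^{k+1})}.
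\end{equation}
Since $f$ is bounded on the compact set $K$, we have $\delta_k\to0$. Define $\xi^k$ blockwise by
\begin{align*}
\xi_i^k&=\nabla_if(x^{k+1})-\nabla S_i^k(x_i^{k+1})\\
&=\nabla_if(x^{k+1})-\nabla_if(x^{k,i-1})-L_i(x^{k,i-1})\big(\nabla\kappa_i(x_i^{k+1})-\nabla\kappa_i(x_i^k)\big).
\end{align*}
The optimality conditions of the $s$ subproblems add up to
\begin{equation}\label{eq:vi}
\langle\nabla f(x^{k+1})-\xi^k,\ x-x^{k+1}\rangle\ge0\qquad\text{for all }x\in\X .
\end{equation}
Each of the two differences in the last expression for $\xi_i^k$ compares a gradient at two points at most $a\delta_k$ apart. Hence $\xi^k\to0$ by uniform continuity, and (ii) follows by passing to the limit in \eqref{eq:vi}.
\end{proof}

When the gradients are Lipschitz as in (iii), the same observation gives a constant $b$ such that
\begin{equation}\label{eq:res}
\|\xi^k\|\le b\,\delta_k\qquad\text{for all }k .
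\end{equation}
Part (iii) is not needed for KL NMF, and we prove it in Appendix~\ref{app:iii}.

\subsection{BMD for KL NMF}

For \eqref{eq:nmf}, the blocks are the columns of $H$ and the rows of $W$, each with the kernel $\kappa(h)=-\sum_l\log h_l$. A block is updated by \eqref{eq:update}, where $v$ is the matching column or row of $V$. Hien and Gillis take $L=\|v\|_1$. We allow each block any fixed positive $L\ge\|v\|_1$; see Remark~\ref{rem:zero} for $v=0$.

\begin{theorem}\label{thm:nmf}
Apply BMD to \eqref{eq:nmf}, starting from any $x^0\in\X$ with positive entries. For every $\varepsilon\ge0$, the values $f(x^k)$ are non-increasing. For $\varepsilon>0$, the sequence $\{x^k\}$ is bounded, satisfies $\sum_k\|x^{k+1}-x^k\|<\infty$, and converges to a stationary point of \eqref{eq:nmf}.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:smooth}, the iterates exist and stay positive, and Assumption~\ref{ass} holds. Theorem~\ref{thm:gen}(i) gives the first claim.

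Let $\varepsilon>0$. By Proposition~\ref{prop:bounded}, the iterates lie in a box $[\varepsilon,M]^N$. On this box the kernels are strongly convex and all the gradients are Lipschitz. So \eqref{eq:step}--\eqref{eq:res} hold, and all limit points are stationary. By \eqref{eq:step}, it remains to show that $\sum_k\delta_k<\infty$.

Take $F$ from \eqref{eq:F} and $\sigma$ from Proposition~\ref{prop:slope}. Given $t\in[f(x^{k+1}),f(x^k)]$, put
\[
y_0=\sqrt{t-f(x^{k+1})}\le\delta_k,\qquad y_l=\sqrt{x_l^{k+1}-\varepsilon}\le\sqrt M\quad(l=1,\dots,N),
\]
where $l$ indexes scalar entries. Then $F(y)=t$. If $y_l\ne0$, the constraint on $x_l^{k+1}$ is inactive, and \eqref{eq:vi} forces $\partial_lf(x^{k+1})=\xi_l^k$. By \eqref{eq:res},
\[
\sigma(t)^2\le\|\nabla F(y)\|^2=4y_0^2+4\sum_{l=1}^Ny_l^2(\xi_l^k)^2\le c^2\delta_k^2,\qquad c=2\sqrt{1+Mb^2}.
\]
This holds on an interval of length $\delta_k^2$, so $\delta_k\le c\int_{f(x^{k+1})}^{f(x^k)}\dd t/\sigma(t)$. Summing over $k$ and using Proposition~\ref{prop:slope},
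\[
\sum_{k\ge0}\delta_k\le c\int_0^{f(x^0)}\frac{\dd t}{\sigma(t)}<\infty. \qedhere
\]
\end{proof}

\begin{remark}\label{rem:zero}
If a row or column $v$ of $V$ is zero, the closed form in \cite{HG} divides by $L=0$. Theorem~\ref{thm:nmf} covers this case with any $L>0$. One may also keep $L=0$ in the subproblem. Leaving aside the trivial case $V=0$, the objective is linear and increasing in that block, so the step lowers it by setting all entries of the block to $\varepsilon$, where they remain. For $\varepsilon>0$, they would also remain there with $L=1$, so the theorem applies from $x^1$ on. For $\varepsilon=0$, the block drops out of the objective and of the other updates.
\end{remark}

\section{Conclusion}

We have proved the global convergence of BMD for KL NMF by bounding the length of its path by one integral. For fixed $V$, $r$, $\varepsilon>0$ and step sizes, the bound depends on the starting point only through an upper bound on $f(x^0)$. The algorithm enters only through monotonicity and \eqref{eq:step}--\eqref{eq:res}, so the argument applies to any descent method for \eqref{eq:nmf} with these properties. Like \cite{HG}, we make no claim about the convergence of the iterates when $\varepsilon=0$.

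\begin{thebibliography}{99}

\bibitem{AMA} Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. \textbf{16}(2), 531--547 (2005)

\bibitem{ABS} Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods. Math. Program. \textbf{137}, 91--129 (2013)

\bibitem{BBT} Bauschke, H.H., Bolte, J., Teboulle, M.: A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. Math. Oper. Res. \textbf{42}(2), 330--348 (2017)

\bibitem{BCR} Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)

\bibitem{BDL} Bolte, J., Daniilidis, A., Lewis, A.: The {\L}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. SIAM J. Optim. \textbf{17}(4), 1205--1223 (2007)

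\bibitem{BDLM} Bolte, J., Daniilidis, A., Ley, O., Mazet, L.: Characterizations of {\L}ojasiewicz inequalities: subgradient flows, talweg, convexity. Trans. Amer. Math. Soc. \textbf{362}(6), 3319--3363 (2010)

\bibitem{BP} Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999 (2020)

\bibitem{BST} Bolte, J., Sabach, S., Teboulle, M.: Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Math. Program. \textbf{146}, 459--494 (2014)

\bibitem{CS} Chen, H., So, A.M.-C.: On the iterate convergence of Bregman projected gradient method. arXiv:2608.05035 (2026)

\bibitem{DK} D'Acunto, D., Kurdyka, K.: Bounds for gradient trajectories and geodesic diameter of real algebraic sets. Bull. London Math. Soc. \textbf{38}(6), 951--965 (2006)

\bibitem{HG} Hien, L.T.K., Gillis, N.: Algorithms for nonnegative matrix factorization with the Kullback-Leibler divergence. arXiv:2010.01935 (2020)

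\bibitem{HPGAP} Hien, L.T.K., Phan, D.N., Gillis, N., Ahookhosh, M., Patrinos, P.: Block alternating Bregman majorization minimization with extrapolation. arXiv:2107.04395 (2021)

\bibitem{Kurdyka} Kurdyka, K.: On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier \textbf{48}(3), 769--783 (1998)

\bibitem{LWLZ} Lange, K., Won, J.-H., Landeros, A., Zhou, H.: Nonconvex optimization via MM algorithms: convergence theory. arXiv:2106.02805 (2021)

\bibitem{Leplat} Leplat, V.: Joint majorization-minimization for nonnegative CP and Tucker decompositions under $\beta$-divergences: unfolding-free updates. arXiv:2602.14683 (2026)

\bibitem{Milnor} Milnor, J.: Topology from the Differentiable Viewpoint. University Press of Virginia (1965)

\bibitem{PdM} Palis, J., de Melo, W.: Geometric Theory of Dynamical Systems: An Introduction. Springer (1982)

\bibitem{TTI} Takahashi, S., Tanaka, M., Ikeda, S.: Majorization-minimization Bregman proximal gradient algorithms for NMF with the Kullback-Leibler divergence. arXiv:2405.11185 (2024)

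\end{thebibliography}

\appendix
\section{Technical proofs for general objectives}

\subsection{Proof of Theorem~\ref{thm:gen}(iii)}\label{app:iii}

Let $\Phi$ be the sum of $f$ and the indicator function of $\X$. For $x\in\X$, the subdifferential $\partial\Phi(x)$ consists of the vectors $\xi$ with $\langle\nabla f(x)-\xi,x'-x\rangle\ge0$ for all $x'\in\X$. Thus the critical points of $\Phi$ are the stationary points, and \eqref{eq:vi} says that $\xi^k\in\partial\Phi(x^{k+1})$.

The \emph{K{\L} property} at $x^*$ asks for some $\eta>0$ and a continuous concave function $\varphi$ on $[0,\eta)$, with $\varphi(0)=0$ and with a continuous positive derivative on $(0,\eta)$, such that
\begin{equation}\label{eq:KL}
\varphi'\big(f(x)-f(x^*)\big)\,\|\xi\|\ge1
\end{equation}
whenever $x\in\X$, $\xi\in\partial\Phi(x)$, $\|x-x^*\|<\eta$ and $0<f(x)-f(x^*)<\eta$.

\begin{proof}
Let $x^*$ be a limit point with this property. The numbers $\tau_k=f(x^k)-f(x^*)$ decrease to $0$, so we may assume that $\tau_k<\eta$ for all $k$. Put
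\[
\psi(\tau)=2\sqrt{2\tau}+2b\,\varphi(\tau/2),\qquad\text{so that}\qquad\psi'(t)=(t/2)^{-1/2}+b\,\varphi'(t/2).
\]
Suppose that $\|x^{k+1}-x^*\|<\eta$, and let $\tau_{k+1}<t<\tau_k=\tau_{k+1}+\delta_k^2$. Either $\delta_k^2\ge t/2$ or $\tau_{k+1}>t/2$. In the second case, \eqref{eq:KL}, \eqref{eq:res} and concavity give $b\delta_k\varphi'(t/2)\ge1$. In both cases $\delta_k\psi'(t)\ge1$. Integrating over $t$ gives $\delta_k\le\psi(\tau_k)-\psi(\tau_{k+1})$.

Now let $\rho_k=\min\{\eta,\|x^k-x^*\|\}$. For every $k$,
\[
\rho_k-\rho_{k+1}\le a\big(\psi(\tau_k)-\psi(\tau_{k+1})\big).
\]
Indeed, this follows from the previous paragraph and \eqref{eq:step} if $\rho_{k+1}<\eta$, and the left-hand side is nonpositive otherwise. So $\rho_k-a\psi(\tau_k)$ is non-decreasing. It tends to $0$ along a subsequence, hence $\rho_k\le a\psi(\tau_k)\to0$.
\end{proof}

\subsection{The K{\L} hypothesis cannot be omitted}\label{app:counter}

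We construct a bounded BMD sequence that satisfies all the printed hypotheses of \cite[Theorem 1(iii)]{HG} and does not converge. The objective is a variant of the spiral examples for gradient flows in \cite{AMA,PdM}; see \cite{BP} for counterexamples concerning other algorithms.

\paragraph{The function.} Outside the closed unit disc of $\R^2$, use polar coordinates $(1+\rho,\theta)$ and put
\[
w=e^{-1/\rho},\qquad\alpha=\theta-1/\rho,\qquad g=w\sin\alpha-2w^2 .
\]
Put $g=0$ on the disc. Then $g$ is bounded and $C^\infty$, and $\|\nabla^2g\|\le\Lambda$ for some $\Lambda>0$. Since $(w,\alpha)$ are local coordinates, the only critical point outside the disc is the point $p^*$ where $w=1/4$ and $\sin\alpha=1$. There $g(p^*)=1/8$. On the set $U=\{g>0\}$ we have $\sin\alpha>0$ and $w<1/2$, so $U$ is bounded.

The gradient step $A(p)=p-\nabla g(p)/(2\Lambda)$ differs from the identity by a contraction, so it is a homeomorphism of $\R^2$. Its fixed points are the critical points of $g$. From any other point $p$, the function $g$ decreases strictly along the segment $[p,A(p)]$.

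\paragraph{An orbit that does not converge.} The spiral $\gamma=\{\alpha=\pi/2,\ 0<w\le1/4\}$ lies in $U$, starts at $p^*$, and accumulates on the unit circle. For each $j$, the continuous function $g\circ A^{-j}$ equals $1/8$ at $p^*$ and vanishes on the circle. It therefore takes the value $1/16$ on $\gamma$, which gives a point $q_j\in U$ with $g(q_j)=1/16$ and $g(A^jq_j)>0$.

A limit point $q$ of $\{q_j\}$ satisfies $g(q)=1/16$ and $g(A^kq)\ge0$ for all $k$. Since $q$ is not critical and $A$ is injective, no $A^kq$ is critical. The values $g(A^kq)$ are thus strictly decreasing, hence positive, and the polygonal line through the points $A^kq$ stays in $U$.

Suppose that $A^kq$ converges. Its limit is a critical point in $\overline U$ other than $p^*$, so it lies on the unit circle. Along the polygonal line, a continuous branch of $\theta$ then stays bounded while $1/\rho\to\infty$. Hence $\alpha\to-\infty$ continuously, which contradicts $\sin\alpha>0$.

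\paragraph{Realization by BMD.} Take $\X_1=\X_2=\R^2$, $\kappa_1=\kappa_2=\frac12\|\cdot\|^2$ and
\[
f(x_1,x_2)=g(x_1)+\tfrac\Lambda2\|x_1-x_2\|^2 .
\]
This function is bounded below, is convex in each block, and has a Lipschitz gradient. It satisfies Assumption~\ref{ass} with $L_1=2\Lambda$ and $L_2=\Lambda$. One iteration of BMD maps $(p,p)$ to $(A(p),A(p))$. Starting from $(q,q)$, the iterates are bounded and do not converge.

\end{document}
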